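# Sharp Thresholds and Minimax Exponents for Pareto Set Estimation in Gaussian Least Squares with Underdetermined Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

In multiobjective least squares, one model with $q$ coefficients is fitted to $d$ data sources, and the Pareto set records the attainable trade-offs among their risks. We determine what can be learned about this set when sources may have fewer than $q$ observations. The sources are centered Gaussian with unknown covariances, $d$ is fixed, and the sample sizes are proportional to $q$. With at most $q$ observations in total, no estimator is uniformly consistent. With a total of $(1+c)q$, one estimator converges at a polynomial rate at every scalarization weight, provided the weighted objectives stay on comparable scales. The boundary of root-$n$ estimation is given by the spectral radius $\rho(s)$ of an explicit $d\times d$ matrix attached to the weight $s$. Our estimator is root-$n$ consistent where $\rho(s)$ is bounded below one. Where it is bounded above one, every estimator is polynomially slower on low-rank perturbations of any model with mutually comparable covariances. For two objectives, we find the minimax exponent off this boundary, locally at every spectral distribution of the covariance pair. It is a harmonic measure. It is optimal among coordinate-free estimators, and among all estimators when the spectral distribution is a point mass. A shape-preserving confidence region attains the same exponents.

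## 1 Introduction

We study inference for the Pareto set of a least squares problem whose data sources are too small to be analyzed one at a time. With $d$ sources, the problem is

$$\text{minimize}\quad f(x)=\big(\mathrm E(Q_1x-R_1)^2,\dots,\mathrm E(Q_dx-R_d)^2\big)\quad\text{s.t. }x\in\mathbb R^q,\tag{1}$$

where source $k$ supplies $n_k$ observations of the covariate row $Q_k$ and response $R_k$. The Pareto set $\mathcal P\subset\mathbb R^d$ is the image under $f$ of the efficient points.

Liu, Hunter, Kong, and Pasupathy [10] prove central limit theorems for the sample version of $\mathcal P$ and build confidence regions whose members are themselves Pareto sets of quadratic programs. They fix $q$ and assume $n_k>q$ for every $k$. Yet a common reason for combining sources is that some of them are small. If $n_k\le q$, the sample version of $f_k$ can be driven to zero, so the sample Pareto set touches a coordinate hyperplane whatever the truth may be.

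### 1.1 Scalarization and loss

Put $p=q+1$ and $n=\sum_kn_k$. Let $M_k\succ0$ be the $p\times p$ second moment matrix of $(Q_k,R_k)$, and call $\theta=(M_1,\dots,M_d)$ a *model*. Let $M(s)=\sum_ks_kM_k$, and let $e$ be the last coordinate vector. For positive weights $s$, Schur's formula gives

$$\phi_\theta(s):=\min_x\sum_ks_kf_k(x)=\frac1{\psi_\theta(s)},\qquad\psi_\theta(s):=e^\top M(s)^{-1}e .$$

The hyperplane $s^\top y=\phi_\theta(s)$ supports $\mathcal P$, and these hyperplanes determine $\mathcal P$. We measure error by

$$\ell(\hat\phi,s)=\min\{1,|\log(\hat\phi(s)/\phi_\theta(s))|\},$$

and call $\mathrm E\,\ell^2$ the *risk*. Root-$n$ estimation means risk $O(1/n)$.

### 1.2 Questions answered and overview of main results

We ask

(a) how much data is needed to learn the Pareto set at all;

(b) which part of it can be learned at the root-$n$ rate; and

(c) how fast the rest can be learned.

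The answers involve two quantities. For complex $s$ with $M(s)$ invertible, define

$$\mathrm{df}_k(s)=s_k\operatorname{tr}\big(M_kM(s)^{-1}\big),\qquad \mathsf K_{kl}(s)=\frac{|s_k|^2}{n_k}\operatorname{tr}\big(M_kM(s)^{-1}M_l\overline{M(s)^{-1}}\big).$$

The matrix $\mathsf K(s)$ has nonnegative entries and is unchanged when $s$ is multiplied by a complex scalar. Let $\rho(s)$ be its spectral radius.

For (a), the pooled sample size is what matters. Estimation is impossible if $n\le q$ (Proposition 1). If $n/q$ has a limit above one, polynomial rates hold at all weights on a common scale, even when every source is underdetermined (Theorem 1).

For (b), the boundary is $\rho(s)=1$, for any $d$ and without requiring the covariances to commute. The risk is $O(1/n)$ below it (Theorem 1). Above it, every estimator has risk at least $n^{-1+c}$ near any model with mutually comparable covariances (Theorem 2).

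For (c), we take $d=2$ and $s=(1,t)$, and regard $t$ as complex. Let $\beta(t)$ be the probability that planar Brownian motion from $t$ enters $\{\rho<1\}$ before it meets the negative real axis. Off the boundary, the minimax risk near any given spectral distribution of $M_2^{-1}M_1$ has exponent $\beta(t)$ (Theorems 3 and 4). The lower bound holds for coordinate-free estimators, defined below, and for all estimators when the spectral distribution is a point mass.

One procedure attains all the upper bounds. It solves the sample problem at complex weights and keeps the quadratic programs that agree with the results. Their value functions are holomorphic, so agreement on $\{\rho<1\}$ forces agreement elsewhere.

### 1.3 Related literature

Fixed-dimensional inference for Pareto sets is developed in [7, 10]. Fallah, Jordan, and Ulichney [5] give finite-sample minimax bounds for the predictors on a two-group frontier. Wegel et al. [19] treat high dimensions using sparsity and unlabeled data. Chang and Kuchibhotla [3] obtain root-$n$ inference for regression functionals under moment conditions when $q\log^2n=o(n)$. For one source with $q>n$, see Verzelen and Gassiat [18] and Kong and Valiant [8].

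The closest work is by Lu [11]. For one source whose covariance has condition number at most a known constant, he finds the minimax rate for a linear functional of the regression vector. Its exponent is a harmonic measure in a slit disc, and he attains it with calibrated complex ridge estimators and the two-constants theorem. Our upper bounds use the same principle. His exponent is a worst case over a class and rests on one complex variable. Our threshold concerns $d$ noncommuting matrices, and our exponent is attached to each spectral distribution and needs no bound on a condition number. We know of no earlier result that locates the root-$n$ boundary on a Pareto set.

The fixed-point equation in Section 2 and its Cauchy–Schwarz analysis come from random matrix theory [4], where conditions like $\rho<1$ describe the complement of a limiting spectrum [16]. The Lipschitz extension in Lemma 2 follows Bellec [1]. Theorem 2 combines spiked likelihood ratios [13] with moment matching [9], and Lemma 7 uses the duality of Polyanskiy and Wu [14]. The main new device is Lemma 6, which shows that the response of an invariant statistic to a planted eigenvalue is nearly holomorphic in that eigenvalue.

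### 1.4 Standing assumptions and conventions

**Data.** Observations are independent, and those from source $k$ are $N(0,M_k)$. The number $d$ is fixed and $n_k/p\to\nu_k\in(0,\infty)$. Statements hold for all sufficiently large $n$.

**Comparable scales.** For $\kappa>1$, let $\Theta_n(\kappa)$ contain the models for which some $s^\circ\in[1/\kappa,\kappa]^d$ satisfies

$$\mathrm{df}_k(s^\circ)\le(1-1/\kappa)\,n_k\quad\text{for all }k.$$

When $\sum_k\nu_k>1$, this only fixes the units of the objectives. Indeed, the function $\sum_k(n_k/n)\log s_k-p^{-1}\log\det M(s)$ has an interior maximum on the simplex, and there $\mathrm{df}_k=pn_k/n$. Thus every model lies in one fixed class $\Theta_n(\kappa)$ after its objectives are rescaled. Our procedure does not use $\kappa$.

**Coordinate-free estimators.** An estimator is *coordinate-free* if it is unchanged when all observations are multiplied by an invertible matrix that fixes $e$. These are the transformations induced by affine changes of the decision variable. They leave $\mathcal P$ and the sample Pareto set unchanged.

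### 1.5 Notation and useful results

Positive constants $c,C$ may change between lines. They depend on $d$, $\kappa$, the $\nu_k$, and the objects fixed in a statement, but never on $n$ or otherwise on the model. We write $\mathbf 1=(1,\dots,1)$ and use four standard facts.

**(F1)** [2] If $y\sim N(0,I_m)$ and $a:\mathbb R^m\to\mathbb R^m$ is $\lambda$-Lipschitz, then $\mathrm E(y^\top a-\operatorname{div}a)^2\le\mathrm E|a|^2+m\lambda^2$.

**(F2)** [6] Let $U_{x,y},V_{x,y}$ be continuous centered Gaussian processes on a product of compact sets. If $\mathrm EU_{x,y}U_{x',y'}\ge\mathrm EV_{x,y}V_{x',y'}$, with equality when $x=x'$, then $\mathrm E\min_x\max_yU\ge\mathrm E\min_x\max_yV$.

**(F3)** (Two constants [15].) Let $g$ be holomorphic on a bounded open set $\mathcal U$, with $|g|\le A$ there and $|g|\le a\le A$ on a compact subset. If Brownian motion from $t_0$ hits that subset before leaving $\mathcal U$ with probability at least $\pi_0$, then $|g(t_0)|\le a^{\pi_0}A^{1-\pi_0}$.

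**(F4)** [17] If $g$ is holomorphic and bounded by $A$ on a fixed neighborhood of a compact interval, and is bounded by $a$ at its $m$ Chebyshev points, then $|g|\le C(ma+\exp(-cm)A)$ on the interval.

## 2 An estimator and a confidence region

### 2.1 Construction

Let $X_k$ be the $p\times n_k$ data matrix and $W_k=X_kX_k^\top/n_k$. For $w\in\mathbb C^d$ with positive real parts, define

$$G(w)=\Big(\sum_kw_kW_k\Big)^{-1},\qquad\hat s_k(w)=w_k\Big(1-\frac{w_k}{n_k}\operatorname{tr}\big(W_kG(w)\big)\Big).$$

We will show that the sample problem at $w$ estimates the true problem at $\hat s(w)$. For $L\ge2$, let

$$\mathcal W_L=\{w:\operatorname{Re}w_k\ge1/L,\ |w_k|\le L\text{ for all }k\},$$

and let $L(w)$ be the least $L\ge 2$ with $w\in\mathcal W_L$. The misfit of a candidate model $\theta'$ is

$$T(\theta')=\sup_w\ \exp(-\log^2L(w))\,\min\Big\{1,\frac{|e^\top G(w)e-\psi_{\theta'}(\hat s(w))|}{\psi_{\theta'}(\mathbf 1)}\Big\},$$

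where the minimum is read as $1$ if some $\operatorname{Re}\hat s_k(w)\le0$.

Choose $\hat\theta$ with $T(\hat\theta)\le\inf T+1/n$, as a measurable function of the processes $e^\top G(\cdot)e$ and $\hat s(\cdot)$. Our estimator is $\hat\phi=\phi_{\hat\theta}$, which is coordinate-free. Our confidence region is

$$\mathcal Y_n=\{\mathcal P(\theta'):T(\theta')\le n^{-1/2}\log n\}.$$

As in [10], each member is the Pareto set of a convex quadratic program.

### 2.2 The sample problem at complex weights

Throughout this section the true model is $\theta\in\Theta_n(\kappa)$. In proofs we change basis freely, so $e$ becomes an arbitrary nonzero vector.

**Lemma 1.** *The event $\mathcal A=\{cM(\mathbf 1)\preceq\sum_kW_k\preceq CM(\mathbf 1)\}$ has probability at least $1-\exp(-cn)$.*

*Proof.* Take $M(s^\circ)=I$ and $B_k=(s_k^\circ M_k)^{1/2}$. Then $s_k^\circ W_k=B_kZ_k^\top Z_kB_k/n_k$ for standard Gaussian matrices $Z_k$. The upper bound follows from $\|Z_k\|\le C\sqrt n$.

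Let $\sigma^2$ be the least eigenvalue of $\sum_ks_k^\circ W_k$. For unit vectors $x$ and $y=(y_1,\dots,y_d)$, set

$$U=\sum_k\frac{y_k^\top Z_kB_kx+\gamma_k|y_k||B_kx|}{\sqrt{n_k}},\qquad V=\sum_k\frac{|B_kx|\,h_k^\top y_k+|y_k|\,g_k^\top B_kx}{\sqrt{n_k}},$$

with independent standard Gaussian $\gamma_k,h_k,g_k$. The covariances of $U$ and $V$ differ by

$$\sum_kn_k^{-1}\big(|y_k||y_k'|-y_k^\top y_k'\big)\big(|B_kx||B_kx'|-x^\top B_k^2x'\big),$$

so (F2) gives $\mathrm E\sigma\ge\mathrm E\min\max V-o(1)$. The choice $y_k=|B_kx|h_k/|h_k|$ yields $V\ge\min_k|h_k|/\sqrt{n_k}-\|J\|$, where $J$ has columns $B_kg_k/\sqrt{n_k}$. The $d\times d$ matrix $J^\top J$ differs from $\operatorname{diag}(\mathrm{df}_k(s^\circ)/n_k)$ by $O(n^{-1/2})$ in $L^2$. Hence $\mathrm E\sigma\ge1-\sqrt{1-1/\kappa}-o(1)$. Finally, $\sigma$ is $Cn^{-1/2}$-Lipschitz in the $Z_k$, and Gaussian concentration applies. ∎

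**Lemma 2.** *There are a random variable $\Xi\ge0$ with $\mathrm E[\Xi^21_{\mathcal A}]\le C/n$ and a constant $C_0$ such that the following holds on $\mathcal A$. If $w\in\mathcal W_L$ and $L^{C_0}\Xi\le1$, then $\hat s=\hat s(w)$ lies in $\mathcal W_{L^C}$, and*

$$\frac{|e^\top G(w)e-\psi_\theta(\hat s)|}{\psi_\theta(\mathbf 1)}\le L^C\Xi,\qquad\Big|\frac1{\hat s_k}-\frac1{w_k}-\frac{\operatorname{tr}(M_kM(\hat s)^{-1})}{n_k}\Big|\le L^C\Xi.\tag{2}$$

*In particular, $T(\theta)\le C\Xi$ on $\mathcal A$.*

*Proof.* Take $M(\mathbf 1)=I$, so that $\|G\|\le CL$ on $\mathcal A$. Put $D_k=G(w_kW_k-\hat s_kM_k)$. We first show that for fixed unit vectors $u,v$,

$$\mathrm E\big[1_{\mathcal A}|u^\top D_kv|^2\big]\le L^C/n.\tag{3}$$

We may take $v$ real. Let $\sigma_v^2=v^\top M_kv$ and $y=X_k^\top v/\sigma_v$. Then $y$ is standard Gaussian, and $X_k=X^\perp+M_kvy^\top/\sigma_v$ with $X^\perp$ independent of $y$. Condition on everything but $y$, and let $a(y)=X_k^\top Gu$. Then $u^\top GW_kv=\sigma_vy^\top a/n_k$, and differentiation gives

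$$\sigma_v\operatorname{div}a=\big(n_k-w_k\operatorname{tr}(W_kG)\big)u^\top GM_kv-w_kv^\top M_kGW_kGu .$$

Therefore $u^\top D_kv=(w_k/n_k)[\sigma_v(y^\top a-\operatorname{div}a)+O(L^3)]$ on $\mathcal A$.

On the set of $y$ for which $\mathcal A$ holds, $|a|\le CL\sqrt n$, and the resolvent identity shows that $a$ is $CL^3$-Lipschitz. Kirszbraun's theorem and projection onto a ball extend $a$ to all $y$ with the same bounds. The extension has the same derivative almost everywhere on that set. Applying (F1) to its real and imaginary parts proves (3).

With $D=\sum_kD_k=I-GM(\hat s)$, consider

$$\frac{\operatorname{tr}D_k}{n_k},\qquad\frac{e^\top DM(s)^{-1}e}{|e|^2},\qquad\frac{\operatorname{tr}(M_kDM(s)^{-1})}{n_k}.\tag{4}$$

These functions are holomorphic in $(w,s)$. By (3), their second moments on $\mathcal A$ are at most $L^C/n$ for $w,s\in\mathcal W_{2L}$. Let $\Xi_L$ be their largest modulus on $\mathcal W_L\times\mathcal W_L$. The mean value inequality on polydiscs of radius $1/(2L)$ gives $\mathrm E[1_{\mathcal A}\Xi_L^2]\le L^C/n$. Set $\Xi=\sum_{L=2,4,8,\dots}L^{-C_1}\Xi_L$ with $C_1$ large.

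By the definition of $\hat s_k$,

$$\hat s_k=\frac{1-\operatorname{tr}D_k/n_k}{1/w_k+\operatorname{tr}(GM_k)/n_k}.$$

The denominator has real part at least $L^{-3}$ and modulus at most $CL$. Thus $\hat s\in\mathcal W_{L^C}$ if $C_0$ is large. Now substitute $s=\hat s$ in (4), using $DM(\hat s)^{-1}=M(\hat s)^{-1}-G$, to obtain (2).

The minimum in the definition of $T(\theta)$ is at most $L(w)^C\Xi$, trivially so when $L(w)^{C_0}\Xi>1$. This proves the last claim. ∎

### 2.3 The weights that the data can reach

Call $s\in\mathcal W_L$ *$L$-accessible* if $(I-\mathsf K(s))\operatorname{Re}s\ge L^{-1}\mathbf 1$ entrywise. For a candidate $\theta'$, put

$$g(s)=\frac{\psi_\theta(s)-\psi_{\theta'}(s)}{\psi_\theta(\mathbf 1)+\psi_{\theta'}(\mathbf 1)},\qquad\Delta=\Xi+T(\theta').$$

The function $g$ is holomorphic, homogeneous of degree $-1$, and bounded by $L$ on $\mathcal W_L$. For $s\in[1/\kappa,\kappa]^d$ we have $\ell(\phi_{\theta'},s)\le C|g(s)|$, because $\psi(s)\ge\psi(\mathbf 1)/\kappa$ for both models.

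**Lemma 3.** *On $\mathcal A$, every candidate $\theta'$ and every $L$-accessible $s$ satisfy $|g(s)|\le\exp(C\log^2L)\,\Delta$.*

*Proof.* Since $|g(s)|\le L$, we may assume $\Delta\le\exp(-C'\log^2L)$ for a large constant $C'$. The identity $\operatorname{Re}M(s)^{-1}=M(s)^{-1}M(\operatorname{Re}s)\overline{M(s)^{-1}}$ gives

$$\operatorname{Re}\Big[\frac1{s_k}-\frac{\operatorname{tr}(M_kM(s)^{-1})}{n_k}\Big]=\frac{[(I-\mathsf K(s))\operatorname{Re}s]_k}{|s_k|^2}.\tag{5}$$

Define $1/w_k$ to be the bracket on the left. Then $w\in\mathcal W_{L^C}$, so Lemma 2 applies to $\hat s=\hat s(w)$. By (2), and (5) at $\hat s$, we have $\mathsf K(\hat s)\operatorname{Re}\hat s\le\operatorname{Re}\hat s$. Accessibility gives $\mathsf K(s)\operatorname{Re}s\le(1-L^{-2})\operatorname{Re}s$.

Subtract the equations for $s$ and $\hat s$, and apply the resolvent identity and Cauchy–Schwarz to the traces:

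$$|s_k-\hat s_k|\le\sum_l\sqrt{\mathsf K_{kl}(s)\mathsf K_{kl}(\hat s)}\,|s_l-\hat s_l|+L^C\Xi .$$

Let $r=\max_k|s_k-\hat s_k|/(\operatorname{Re}s_k\operatorname{Re}\hat s_k)^{1/2}$. A second use of Cauchy–Schwarz gives $r\le(1-L^{-2})^{1/2}r+L^C\Xi$. Hence $|s-\hat s|\le L^C\Xi$.

Comparing both models with $e^\top G(w)e$ gives $|g(\hat s)|\le\exp(C\log^2L)\Delta$. Cauchy's estimates show that $g$ is $L^C$-Lipschitz between $s$ and $\hat s$, which completes the proof. ∎

## 3 The root-$n$ threshold

### 3.1 Upper bounds

**Theorem 1.** *There is $b\in(0,1]$ such that the following hold uniformly over $\theta\in\Theta_n(\kappa)$. Let $\mathcal S=[1/\kappa,\kappa]^d$ and $\mathcal S_0=\{s\in\mathcal S:\rho(s)\le1-1/\kappa\}$.*

1. *$\mathrm E\sup_{s\in\mathcal S}\ell(\hat\phi,s)^2\le Cn^{-b}$.*
2. *$\mathrm E\sup_{s\in\mathcal S_0}\ell(\hat\phi,s)^2\le C/n$.*
3. *With probability tending to one, $\mathcal P\in\mathcal Y_n$, and every member of $\mathcal Y_n$ has loss at most $C(n^{-1/2}\log n)^b$ on $\mathcal S$ and at most $Cn^{-1/2}\log n$ on $\mathcal S_0$.*

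*Proof.* Work on $\mathcal A$. We show that every candidate satisfies $|g|\le C\Delta^b$ on $\mathcal S$ and $|g|\le C\Delta$ on $\mathcal S_0$. This suffices by Lemmas 1 and 2 and the inequalities of Jensen and Chebyshev, since $\Delta\le C\Xi+1/n$ for $\hat\theta$ and $\Delta\le\Xi+n^{-1/2}\log n$ for members of $\mathcal Y_n$.

The normalization $M(\mathbf 1)=I$ shows that $\mathsf K$ is uniformly Lipschitz on a fixed complex neighborhood of $\mathcal S$. Also,

$$[\mathsf K(s^\circ)s^\circ]_k=s_k^\circ\,\mathrm{df}_k(s^\circ)/n_k\le(1-1/\kappa)s_k^\circ .$$

Thus a complex ball of fixed radius about $s^\circ$ is $C$-accessible. For $s\in\mathcal S$, apply (F3) to $\zeta\mapsto g(s^\circ+\zeta(s-s^\circ))$ on a fixed neighborhood of $[0,1]$. This gives $|g(s)|\le C\Delta^b$.

For real $s$, conjugation by $\operatorname{diag}(s_k/\sqrt{n_k})$ turns $\mathsf K(s)$ into the Gram matrix

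$$\mathsf S_{kl}=\frac{s_ks_l}{\sqrt{n_kn_l}}\operatorname{tr}\big(M_kM(s)^{-1}M_lM(s)^{-1}\big).\tag{6}$$

So for $s\in\mathcal S_0$, the vector $u=(I-\mathsf K(s))^{-1}\mathbf 1$ satisfies $\mathbf 1\le u\le C\mathbf 1$. Choose a fixed $r>0$ such that $(I-\mathsf K(s+\zeta u))u\ge\mathbf 1/2$ and $\operatorname{Re}(s+\zeta u)\ge\mathbf 1/(2\kappa)$ for $|\zeta|\le r$.

For nonreal $\zeta$, one of the vectors $\pm i(s+\zeta u)$ has real part $|\operatorname{Im}\zeta|\,u$, and is therefore $(C/|\operatorname{Im}\zeta|)$-accessible. Subharmonicity and Lemma 3 give

$$\log|g(s)|\le\frac1{2\pi}\int_0^{2\pi}\log|g(s+r\exp(i\alpha)u)|\,d\alpha\le\log\Delta+C\int_0^{2\pi}\log^2\frac{C}{r|\sin\alpha|}\,d\alpha .$$

The last integral is finite. ∎

### 3.2 Lower bounds

**Proposition 1.** *If $n\le q$, then for any fixed covariate covariances, every estimator has worst-case risk at least $1/2$ at every positive weight.*

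*Proof.* Let $R_k=Q_kx+\sigma\varepsilon_k$ with standard Gaussian noise and a common $x\sim N(0,\lambda I)$. Then $\phi(s)=\sigma^2\sum_ks_k$. Given the stacked design $Q$, the responses are $N(0,\lambda QQ^\top+\sigma^2I)$, and $QQ^\top\succ0$ almost surely. As $\lambda\to\infty$, the laws for $\sigma^2=1$ and $\sigma^2=9$ merge in total variation. Every estimate has loss one for at least one of these two values. ∎

**Theorem 2.** *Let $(A_1,\dots,A_d)$ be a model with $A_k\preceq\kappa A_l$ for all $k,l$. Let $s\in[1/\kappa,\kappa]^d$, and suppose this model has $\rho(s)\ge1+1/\kappa$. Then every estimator has risk at least $n^{-1+c}$ at $s$ for some model with $\operatorname{rank}(M_k-A_k)\le n^{1/8}$ for all $k$.*

Such perturbations change $\mathrm{df}_k/n_k$ and $\rho(s)$ by $O(n^{-7/8})$. Indeed, the two models agree on a subspace of codimension $O(n^{1/8})$, and compressing the contractions $s_kM(s)^{-1/2}M_kM(s)^{-1/2}$ to it changes the relevant traces by $O(n^{1/8})$. Theorem 1 therefore holds uniformly over neighborhoods of this kind, and $\rho(s)=1$ is the sharp boundary.

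*Proof.* Take $\sum_ks_kA_k=I$ and $|e|=1$, and put $\gamma_k=s_k\sqrt{p/n_k}$. The matrix (6) is $\mathsf S_{kl}=\gamma_k\gamma_l\operatorname{tr}(A_kA_l)/p$. Its entries lie in $[c,C]$, so its unit eigenvector for $\rho=\rho(s)$ has entries at least $c$. The vector $\mathsf b_k=\gamma_ke^\top A_ke$ also has entries at least $c$.

Let $a=p^{-1/4}$ and $N\le n^{1/8}$. Draw independent $h_j\sim N(ae,I/p)$, and set

$$M_k=A_k+\frac{\gamma_k^2}{s_k}\sum_{j=1}^N\lambda_jA_kh_jh_j^\top A_k,\qquad0\le\lambda_j\le\lambda_*,$$

where $\lambda_*$ is a small constant.

*The target.* Let $U$ have columns $\sqrt{\lambda_j}\gamma_kA_kh_j$. Then $\psi(s)=1-e^\top U(I+U^\top U)^{-1}U^\top e$. With probability $1-O(n^{-10})$, the entries of $U^\top U$ and $U^\top e$ are within $O(p^{-1/2}\log p)$ of those of $\bigoplus_j\lambda_j\mathsf S$ and $(a\sqrt{\lambda_j}\,\mathsf b)_j$. On this event,

$$\psi(s)=1-a^2\sum_jF(\lambda_j)+o(a^2),\qquad F(\lambda)=\lambda\,\mathsf b^\top(I+\lambda\mathsf S)^{-1}\mathsf b.\tag{7}$$

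*One spike.* Fix all spikes except one, and let $(B_k)$ be the model with that spike removed. The matrices $\tilde A_k=A_kB_k^{-1}A_k$ satisfy $0\preceq\tilde A_k\preceq A_k$ and differ from $A_k$ in rank at most $N$. Put $r^2=\rho+2\epsilon$ for a small constant $\epsilon$. Let $\mathcal G$ be the set of $h$ such that

$$|h|\le2,\qquad|h^\top\tilde A_ke|\le Ca,\qquad[\gamma_k\gamma_lh^\top\tilde A_k\tilde A_lh]_{k,l}\preceq(\rho+\epsilon)I .$$

It has probability $1-O(n^{-10})$.

Let $\mathcal L_\lambda$ be the likelihood ratio of the spiked model to $(B_k)$, multiplied by $1_{\mathcal G}(h)$ and averaged over $h$. With an independent copy $h'$ and $Y_k=\gamma_k\sqrt p\,h^\top\tilde A_kh'$, Gaussian integration gives

$$\mathrm E_B[\mathcal L_\lambda\mathcal L_{\lambda'}]=\mathrm E\Big[1_{\mathcal G}(h)1_{\mathcal G}(h')\prod_k\big(1-\lambda\lambda'Y_k^2/n_k\big)^{-n_k/2}\Big]=\sum_{i\ge0}\mu_i(\lambda\lambda')^i,$$

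where

$$0\le\mu_i\le(1+Ci/n)^i\,\mathrm E\big[1_{\mathcal G}(h)1_{\mathcal G}(h')(|Y|^2/2)^i\big]/i!.$$

Given $h\in\mathcal G$, the vector $Y$ is Gaussian with bounded mean and covariance at most $(\rho+\epsilon)I$. Hence $\mathrm E[\exp(|Y|^2/2r^2)\mid h]\le C$, which gives $\mu_i\le Cr^{2i}$ for $i\le\sqrt n$ and $\mu_i\le C^i$ for $1\le i\le n$. The latter bound also holds for $i>n$, since $|Y|^2\le Cn$ on $\mathcal G\times\mathcal G$. These constants do not depend on $\lambda_*$.

*Two priors.* Let

$$\sigma=2^{-m}\sum_{l=0}^m(-1)^l\binom ml\delta_{l\lambda_*/m},\qquad\varpi=m!\,(\lambda_*/2m)^m .$$

For smooth $f$, we have $\int f\,d\sigma=(-1)^m\varpi f^{(m)}(\lambda)/m!$ at some $\lambda\in[0,\lambda_*]$. Thus $|\int\lambda^id\sigma|\le\min\{\varpi\binom im\lambda_*^{i-m},\lambda_*^i\}$. Summing over $i$, for small $\lambda_*$,

$$\Big\|\int\mathcal L_\lambda\,d\sigma\Big\|_{L^2(B)}\le C\varepsilon+C2^{-\sqrt n},\qquad\varepsilon:=\varpi\Big(\frac r{1-r\lambda_*}\Big)^m.\tag{8}$$

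All eigenvalues of $\mathsf S$ contribute to $F^{(m)}$ with the same sign. Keeping only the largest gives

$$\Big|\int F\,d\sigma\Big|\ge c\,\varepsilon\Lambda^m,\qquad\Lambda=\frac{\rho(1-r\lambda_*)}{r(1+\rho\lambda_*)}.$$

Because $\rho\ge1+1/\kappa$, small $\epsilon$ and $\lambda_*$ make $\Lambda\ge1+c$. Take $m=\lfloor c'\log n\rfloor$ with $c'$ so small that $n^{-1/9}\le\varepsilon\le1$, and take $N=\lceil1/\varepsilon\rceil$. Under the prior $\pm$, draw the $\lambda_j$ independently from $2\sigma_\pm$, where $\sigma_\pm$ are the positive and negative parts of $\sigma$.

Suppose an estimator has risk at most $\delta^2$ on all these models. Clip its estimate of $\psi(s)$ and the true value to $[1/2,1]$, calling the results $\tilde\psi$ and $\bar\psi$. Then $\mathrm E(\tilde\psi-\bar\psi)^2\le\delta^2$ under each model.

Change the laws of the $\lambda_j$ one at a time. Since $\sigma$ has total mass zero, we may center $\tilde\psi$ at the value of $\bar\psi$ for $(B_k)$. By (8) and Cauchy–Schwarz, each change moves $\mathrm E\tilde\psi$ by at most $C\varepsilon\delta+O(n^{-10})$. Hence $|\mathrm E_+\bar\psi-\mathrm E_-\bar\psi|\le C\delta+O(n^{-9})$. By (7), this difference is at least $ca^2\Lambda^m$. Therefore $\delta\ge cn^{-1/2}\Lambda^m$, and $\Lambda^m$ is at least a positive power of $n$. ∎

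## 4 The exact exponent for two objectives

Let $d=2$, $\nu_1+\nu_2>1$, and $s=(1,t)$. For a probability measure $H$ on $(0,\infty)$ and $t\in\mathbb C\setminus\{0\}$, define

$$\mathsf K_H(t)=\int\frac1{|\tau+t|^2}\begin{pmatrix}\tau^2/\nu_1&\tau/\nu_1\\|t|^2\tau/\nu_2&|t|^2/\nu_2\end{pmatrix}dH(\tau).$$

Let $\rho_H(t)$ be its spectral radius, set to $\infty$ if the integral diverges. This is the limiting form of $\rho(1,t)$ when the eigenvalues of $M_2^{-1}M_1$ have distribution $H$.

Let $\Theta_n(H,\delta)$ contain all models for which the empirical distribution of these eigenvalues is within Lévy distance $\delta$ of $H$. No bound is placed on the extreme eigenvalues.

Call $(-\infty,0]$ the *slit*, and let $\mathcal D$ be the set of $t$ off the slit with $\rho_H(t)<1$. For $t_0>0$, define

$$\beta(t_0)=P\{\text{planar Brownian motion from }t_0\text{ enters }\mathcal D\text{ before it meets the slit}\}.$$

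Choose $t^\circ>0$ with $\int\tau/(\tau+t^\circ)\,dH=\nu_1/(\nu_1+\nu_2)$. Then $(1,t^\circ)$ is an eigenvector of $\mathsf K_H(t^\circ)$ with eigenvalue $1/(\nu_1+\nu_2)$. Thus $\mathcal D$ is nonempty and $\beta>0$. Taking $s^\circ=(1,t^\circ)$ also shows that $\Theta_n(H,\delta)\subset\Theta_n(\kappa)$ for small $\delta$ and some $\kappa$.

### 4.1 The upper bound

**Theorem 3.** *For every $H$, $t_0>0$, and $\epsilon>0$, there is $\delta>0$ such that, uniformly over $\Theta_n(H,\delta)$, the risk of $\hat\phi$ at $(1,t_0)$ is at most $n^{-\beta(t_0)+\epsilon}$. With probability tending to one, every member of $\mathcal Y_n$ has loss at most $n^{-\beta(t_0)/2+\epsilon}$ there.*

*Proof.* Let $0<\beta'<\beta(t_0)$. By exhaustion, choose a bounded open set $\mathcal U$ whose closure avoids the slit, and a compact set $\mathcal C\subset(\mathcal D\cap\mathcal U)\setminus\mathbb R$, such that the motion hits $\mathcal C$ before leaving $\mathcal U$ with probability at least $\beta'$.

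For $t\in\mathcal C$, let $u$ be the positive unit eigenvector of $\mathsf K_H(t)$. Since $t$ is not real, some $z\in\mathbb C$ satisfies $\operatorname{Re}(z,zt)=u$. By compactness and weak continuity in $H$, the weight $(z,zt)$ is $C$-accessible for every model in the class when $\delta$ is small.

Lemma 3 gives $|g(1,t)|\le C\Delta$ on $\mathcal C$. Also $|g(1,t)|\le C$ on $\mathcal U$, because $|\tau+t|\ge c(\tau+1)$ there for all $\tau>0$. By (F3), $|g(1,t_0)|\le C\Delta^{\beta'}$. Conclude as in Theorem 1. ∎

### 4.2 Invariant statistics respond holomorphically

We first reduce to a finitely supported spectral distribution.

**Lemma 4.** *Suppose $\rho_H(t_0)>1$. Then $\beta(t_0)<1$. For any $\beta'\in(\beta(t_0),1)$ and $\delta>0$, there exist:*

- *a measure $H'=\sum_{j=1}^J\pi_j\delta_{\tau_j}$ within $\delta/2$ of $H$, equal to $H$ if $H$ is a point mass;*
- *a bounded open set $\mathcal U\ni t_0$ on whose closure $t\ne0$ and $1<\rho_{H'}(t)<\infty$; and*
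- *a finite union $\mathcal I\subset\mathcal U$ of compact negative intervals*

*such that Brownian motion from $t_0$ hits $\mathcal I$ before leaving $\mathcal U$ with probability at least $1-\beta'$.*

*Proof.* The function $\rho_H(t)$ is jointly lower semicontinuous in $(H,t)$. On each circle $|t|=r$, it increases with $|\arg t|$, strictly off the slit. The open set $\Omega=\{\rho_H>1\}$ therefore contains an annulus around $|t|=t_0$, so $\beta(t_0)<1$.

We use standard properties of planar Brownian motion [12]. A nonreal point with $\rho_H=1$ is the tip of an arc in $\mathcal D$, and the motion started there hits that arc immediately. Positive real points with $\rho_H=1$ are isolated, because $\rho_H$ is real analytic and not identically one there. They are almost surely missed.

Thus, with probability $1-\beta(t_0)$, the path stays in $\Omega$ before it meets the slit at some point $x$. By the skew-product representation, it has almost surely visited the circle $|t|=|x|$ earlier. Monotonicity then gives $x\in\Omega$.

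Consequently, some compact subset of $\Omega$ contains the stopped path with probability greater than $1-\beta'$. By semicontinuity, $\rho_{H'}>1$ on this set for every $H'$ close enough to $H$. Choose such an $H'$ with finite support. The path almost surely misses the points $-\tau_j$, so we may remove small discs around them. Take $\mathcal U$ to be a small neighborhood of what remains, and cover its part of the slit by $\mathcal I$. ∎

Fix these objects. For $t\neq0$, let

$$\Sigma(t)=\operatorname{diag}(-tI_{n_1},I_{n_2+1}),\qquad\Sigma_j=\Sigma(-\tau_j).$$

Let $\mathbf X$ be a random $p\times(n+1)$ matrix whose last column has index $*$. It has $p_j=(\pi_j+o(1))p$ *background rows* with law $N(0,\Sigma_j)$ for each $j$. It also has *probe rows* with laws $N(0,\Sigma(t))$ for various $t\in\mathcal I$. These rows are independent of each other and of the remaining rows, whose law is arbitrary. Let $F$ be a function of $\mathbf X$ with $|F|\le1$ that is invariant under permutations of the background rows.

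We use noncommutative polynomials in letters $\mathsf Q_1,\dots,\mathsf Q_J$, with at most one occurrence of a letter $\mathsf Q_0$ for a chosen probe. Coefficients are complex diagonal matrices that are scalar on each of the two column blocks. To evaluate a monomial, replace each $\mathsf Q_j$ by $rr^\top$ for a row $r$ of type $j$, using *distinct rows for all occurrences*. Multiply by $F$, take the expectation, and read the $(*,*)$ entry.

The result does not depend on the rows chosen. Denote its linear extension by $\langle\cdot\rangle$. All degrees below are $O(\log^2n)$.

A *centered factor* is a polynomial $\mathsf Y=\sum_jD_j(\mathsf Q_j-\Sigma_j)D_j'$ with diagonal $D_j,D_j'$. Its *profile* is the matrix

$$V(a,b)=\sum_jp_j^{-1}|D_{j,aa}|^2\,\Sigma_{j,aa}\Sigma_{j,bb}\,|D'_{j,bb}|^2 .$$

We allow one factor to use the probe instead, with $p_0=1$ and $\Sigma_0$ its covariance.

**Lemma 5.** *Let $\mathsf Y_1,\dots,\mathsf Y_m$ be centered factors, $m=O(\log^2n)$. Suppose their profiles are dominated entrywise by matrices $V_r$ with entries in $[c/n,C/n]$. Then*

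$$|\langle\mathsf Y_1\cdots\mathsf Y_m\rangle|^2\le C\,(V_1\cdots V_m)_{**}.$$

*Proof.* Average over all choices of distinct rows. This gives $\langle\mathsf Y_1\cdots\mathsf Y_m\rangle=\mathrm E[FU]$, where

$$U=\sum_{\mathbf a,\mathbf i}w(\mathbf a,\mathbf i)\prod_{r=1}^m\big(z_{i_ra_{r-1}}z_{i_ra_r}-1\{a_{r-1}=a_r\}\big).$$

Here $z$ denotes the standardized entries of $\mathbf X$, the rows $i_r$ are distinct, and $a_0=a_m=*$. Since $m^2=o(p_j)$ for the background types,

$$\sum_{\mathbf i}|w(\mathbf a,\mathbf i)|^2\le2\prod_rV_r(a_{r-1},a_r).$$

Two products in $U$ are equal if they have the same set of labeled edges $\{(i_r,\{a_{r-1},a_r\})\}$. Otherwise they are orthogonal.

Let $R$ count the positions $1\le r<m$ at which the walk $\mathbf a$ repeats an earlier vertex. The walk has at most $R+1$ loops, so its product has second moment at most $2^{R+1}$. Its labeled edges can be ordered into a closed walk from $*$ in at most $2m^{2R}$ ways. Indeed, apart from the first step, a choice arises only on leaving a repeated vertex, and there are at most $2R$ such departures.

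Fix the $R$ repeated positions and the other vertices. There are at most $m^R$ completions. Changing one vertex changes $\prod_rV_r$ by a bounded factor, so each completion has weight at most $(C/n)^R$ times the sum over all completions. Cauchy–Schwarz within each class of equal products now gives

$$\mathrm E|U|^2\le8\,(V_1\cdots V_m)_{**}\sum_{R\ge0}(Cm^4/n)^R.\qquad∎$$

**Lemma 6.** *Suppose $F(B\mathbf X)=F(\mathbf X)$ for every invertible $B$. Then there is a holomorphic function $\Phi$ on $\mathcal U$, with $|\Phi|\le Cn^{-1/2}$, such that every probe row $r$ with covariance $\Sigma(t)$ satisfies*

$$\mathrm E[(r_*^2-1)F]=\Phi(t)+O(n^{-5}).\tag{9}$$

*If $H'=\delta_1$, the conclusion also holds when $F$ is any orthogonally invariant function, bounded by one, of the matrix obtained by multiplying each probe by $a(t)^{1/2}$, where $a(t)=(\nu_1+\nu_2-1)/(\nu_2-\nu_1t)$.*

*Proof.* *Step 1: exact relations.* Let $r$ be a background or probe row with covariance $\Sigma_r$, and let $r'$ be another row. Condition on all rows except $r$. Write $r=\gamma r'+r^\perp$, where $\gamma$ is independent of $r^\perp$ and has law $N(0,1/(r'^\top\Sigma_r^{-1}r'))$. By invariance, $F$ does not depend on $\gamma$. Hence $F\,(rr^\top\Sigma_r^{-1}r'-r')$ has conditional mean zero.

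Write $\equiv$ for equality of $\langle\cdot\rangle$ that persists after multiplication on either side by polynomials. We have proved

$$\mathsf Q_j\Sigma_j^{-1}\mathsf Q_l\equiv\mathsf Q_l\equiv\mathsf Q_l\Sigma_j^{-1}\mathsf Q_j,\tag{10}$$

where either letter may be the probe.

*Step 2: a geometric series.* Choose $\omega_j>0$ and $\eta_j\in\mathbb C$. With $\Sigma=\Sigma(t)$, set

$$\Gamma=\Sigma\Big(\sum_j\omega_j\Sigma_j\Big)^{-1},\qquad\mathsf A=\sum_j\omega_j\mathsf Q_j\Gamma,\qquad\mathsf Z=-\sum_j(\omega_j\Sigma^{-1}+\eta_j\Sigma_j^{-1})(\mathsf Q_j-\Sigma_j)\Gamma .$$

Both $\mathsf Z$ and $\mathsf A-\Sigma$ are centered factors, and

$$I-\mathsf Z=\Sigma^{-1}\mathsf A+\sum_j\eta_j(\Sigma_j^{-1}\mathsf Q_j-I)\Gamma .$$

By (10), $\mathsf Q_l(I-\mathsf Z)\equiv\mathsf Q_l\Sigma^{-1}\mathsf A$ for every letter. For a probe with covariance $\Sigma$, this reads $\mathsf Q_0(I-\mathsf Z)\equiv\mathsf A$. With $m=\lceil\log^2n\rceil$ and $\mathsf F=\mathsf A\sum_{i<m}\mathsf Z^i$, it follows that

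$$\mathsf Q_0\equiv\mathsf F+\mathsf Q_0\mathsf Z^m.\tag{11}$$

Let primes denote a second choice of $(\omega,\eta)$ at the same complex $t$. Then

$$\mathsf A'^\top(I-\mathsf Z)\equiv\mathsf A'^\top\Sigma^{-1}\mathsf A\equiv(I-\mathsf Z')^\top\mathsf A .$$

Multiplying by the two truncated series gives

$$\mathsf F-\mathsf F'^\top\equiv(\mathsf Z'^m)^\top\mathsf F-\mathsf F'^\top\mathsf Z^m.\tag{12}$$

*Step 3: the series contracts where $\rho_{H'}>1$.* Fix $t\in\overline{\mathcal U}$, and let $u>0$ satisfy $\mathsf K_{H'}(t)u=\rho u$. Let $x(a)=1/(\nu_ku_k)$ for indices $a$ in column block $k$. Choose

$$\omega_j=\pi_j\frac{u_1\tau_j+u_2}{|\tau_j+t|^2},$$

and let $\eta_j$ minimize

$$\frac{|\eta_j-\omega_j\tau_j/t|^2}{u_1\tau_j}+\frac{|\eta_j+\omega_j|^2}{u_2}.$$

The minimum equals $\pi_j\omega_j/|t|^2$. For the profile $V$ of $\mathsf Z$, we obtain

$$\sum_ax(a)V(a,b)\longrightarrow\frac{|\Sigma_{bb}|^2}{|t|^2\sum_j\omega_j\Sigma_{j,bb}}=\frac{x(b)}\rho .$$

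The last equality is the eigenvector equation, one row for each column block.

Keep $(\omega,\eta)$ fixed while $t$ varies in a small disc. There $V$ is dominated by a matrix $\bar V$, with entries in $[c/n,C/n]$, satisfying $x^\top\bar V\le\gamma x^\top$ for some $\gamma<1$. Hence the column sums of $\bar V^i$ are at most $C\gamma^i$.

*Step 4: gluing.* Cover $\overline{\mathcal U}$ by finitely many such discs. On disc $\alpha$, the function $\Phi_\alpha(t)=\langle\mathsf F-I\rangle$ is holomorphic. Expand $\mathsf A=\Sigma+(\mathsf A-\Sigma)$ and apply Lemma 5, absorbing $\Sigma$ into an adjacent factor. Since $\Sigma_{**}=1$, we get $|\Phi_\alpha|\le Cn^{-1/2}\sum_i\gamma^{i/2}\le Cn^{-1/2}$.

The same lemma, with the probe factor $(\mathsf Q_0-\Sigma)/\sqrt n$, bounds the remainder in (11) by $C\gamma^{m/2}=O(n^{-5})$. It gives the same bound for the right side of (12), because transposing a factor transposes its profile. Thus each $\Phi_\alpha$ satisfies (9) on its disc, and the $\Phi_\alpha$ agree on overlaps up to $O(n^{-5})$.

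Take a smooth partition of unity $\chi_\alpha$, and put $\tilde\Phi=\sum_\alpha\chi_\alpha\Phi_\alpha$. Then $\bar\partial\tilde\Phi=O(n^{-5})$ on $\mathcal U$. Subtracting the Cauchy transform of $1_{\mathcal U}\bar\partial\tilde\Phi$ gives the required $\Phi$.

*Step 5: the point mass.* Now $\Sigma_1=I$, and the rescaled probe has covariance $\Sigma=a(t)\Sigma(t)$. Rotate the probe $r$ and a background row $r'$ in their plane, and differentiate the resulting change of variables in $\mathrm E[F\,rr'^\top]$. This gives

$$\mathsf Q_0(\Sigma^{-1}-I)\mathsf Q_1\equiv\mathsf Q_1-\mathsf Q_0 .$$

Therefore (11) holds with $\mathsf A=\mathsf Q_1\Sigma$ and $\mathsf Z=-(\Sigma^{-1}-I)(\mathsf Q_1-I)\Sigma$. With $x(b)=|\Sigma_{bb}|^2$ and $\nu'=\nu_1+\nu_2-1$, the contraction factor tends to

$$\nu_1|1+ta(t)|^2+\nu_2|1-a(t)|^2=1-\nu'+\nu'^2\frac{\nu_1|t|^2+\nu_2}{|\nu_2-\nu_1t|^2}.$$

Since $|\nu_2-\nu_1t|^2+\nu_1\nu_2|1+t|^2=(\nu'+1)(\nu_1|t|^2+\nu_2)$, this factor is below one exactly when

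$$\rho_{H'}(t)=\frac{1/\nu_1+|t|^2/\nu_2}{|1+t|^2}>1 .$$

The pole of $a$ lies in $\mathcal D$. So $\Phi=\langle\mathsf F-\Sigma\rangle/a(t)$ is holomorphic on all of $\mathcal U$, and the bounds in Step 4 apply without gluing. ∎

### 4.3 The lower bound

Let $t_1,\dots,t_{m'}$ consist of $\lceil\log^2n\rceil$ Chebyshev points from each interval of $\mathcal I$.

**Lemma 7.** *There is $h\in\mathbb R^{m'}$ with $\sum_l|h_l|\le1$ and*

$$\sum_l\frac{h_l}{t_0-t_l}\ge\frac{c\,n^{-\beta'/2}}{m'},$$

*such that every $y\in\mathbb R^{m'}$ and every bounded holomorphic $\Phi$ on $\mathcal U$ satisfy*

$$|h^\top y|\le\max_l|y_l-\Phi(t_l)|+n^{-1/2}\sup_{\mathcal U}|\Phi|.\tag{13}$$

*Proof.* The infimum over $\Phi$ of the right side of (13) is a seminorm in $y$, dominated by $\|y\|_\infty$. By Hahn–Banach, it suffices to bound it below at $y_l=1/(t_0-t_l)$.

Suppose some $\Phi$ makes the right side at most $\epsilon$, where $\epsilon\ge n^{-1/2}$. The function $1-(t_0-t)\Phi(t)$ equals one at $t_0$. It is at most $C\epsilon\sqrt n$ in modulus on $\mathcal U$ and at most $C\epsilon$ at the nodes. By (F4), it is at most $Cm'\epsilon$ on $\mathcal I$. Then (F3) gives $1\le Cm'\epsilon\,n^{\beta'/2}$. Since $\beta'<1$, this also rules out $\epsilon=n^{-1/2}$, and the bound follows. ∎

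**Theorem 4.** *Let $t_0>0$ with $\rho_H(t_0)\ne1$, and let $\delta,\epsilon>0$. Every coordinate-free estimator has risk at least $n^{-\beta(t_0)-\epsilon}$ at $(1,t_0)$ for some model in $\Theta_n(H,\delta)$. If $H$ is a point mass, this holds for every estimator.*

*Proof.* Suppose first that $\rho_H(t_0)<1$, so $\beta(t_0)=1$. Take responses independent of the covariates, with common variance $1$ or $1+n^{-1/2}$. The two laws have bounded Kullback–Leibler divergence, so the risk is at least $c/n$.

Now let $\rho_H(t_0)>1$, and apply Lemma 4 with $\beta'<\beta(t_0)+\epsilon$. Form $\mathbf X$ from $N=\lfloor p/\log^3n\rfloor$ independent groups of $m'$ rows, with covariances $\Sigma(t_1),\dots,\Sigma(t_{m'})$. Fill the remaining $p-o(p)$ rows with background.

Under the prior $\pm$, modify the last-column entries $(z_1,\dots,z_{m'})$ of each group. Give them the density

$$1+\sum_lh_l^\pm(z_l^2-1)$$

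with respect to the standard Gaussian law, where $h^\pm$ are the positive and negative parts of $h$. This is a probability density because $\sum_lh_l^\pm\le1$.

Let $\lambda_i$ be the variance of row $i$ in the first column block. Choose an invertible $B$, depending only on the last column, that maps that column to $e$. Given the last column, the first $n$ columns of $B\mathbf X$ are a sample from $(B\operatorname{diag}(\lambda_i)B^\top,BB^\top)$. This model lies in $\Theta_n(H,\delta)$, and

$$\psi(1,t_0)=\sum_i\frac{\mathbf X_{i*}^2}{\lambda_i+t_0}.$$

Under either prior, this sum has mean of order $n$ and standard deviation $O(\sqrt n)$. By Lemma 7, the two means differ by

$$2N\sum_l\frac{h_l}{t_0-t_l}\ge\frac{c\,n^{1-\beta'/2}}{\log^5n},$$

which is much larger than $\sqrt n$.

Let $F$ indicate that the estimate of $\psi(1,t_0)$ exceeds the midpoint of these means. For a coordinate-free estimator, $F$ is invariant under all invertible left multiplications of $\mathbf X$.

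Switch the groups from $-$ to $+$ one at a time. One switch changes $\mathrm EF$ by $\sum_lh_l\mathrm E_0[(z_l^2-1)F]$, where $\mathrm E_0$ leaves that group Gaussian. Its rows are then probes, so (9) and (13) bound the change by $C/n$. Hence

$$|\mathrm E_+F-\mathrm E_-F|\le CN/n\longrightarrow0 .$$

Under one of the priors, the estimate falls on the wrong side of the midpoint with probability at least $1/2-o(1)$. Its risk is therefore at least $cn^{-\beta'}/\log^{10}n$.

If $H$ is a point mass, rescale the first objective so that $H=\delta_1$. Before choosing $B$, multiply the group rows by $a(t_l)^{1/2}$, and then multiply the matrix on the left by an independent Haar orthogonal matrix. Neither operation changes the eigenvalues or the target. For any estimator, the average of $F$ over the Haar matrix is orthogonally invariant. The second part of Lemma 6 applies, and the rest of the proof is unchanged. ∎

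## 5 Illustrative example

Suppose the $d$ sources share one covariance matrix outside $o(q)$ directions. For weights summing to one,

$$\rho(s)=p\sum_k\frac{s_k^2}{n_k}+o(1).$$

The root-$n$ condition is therefore that the effective sample size $(\sum_ks_k^2/n_k)^{-1}$ of the weighted data exceed the dimension.

Take $d=2$, $n_1\sim q/2$, and $n_2\sim2q$. Then $H=\delta_1$, and $\{\rho_H>1\}$ is the disc $|t+2|<\sqrt6$. Root-$n$ estimation holds for $t>\sqrt6-2\approx0.449$.

The map $t\mapsto\sqrt6\,t/(2-2t)$ sends this disc to the unit disc and its part of the slit to $(-1,0]$. A square root then maps the slit disc to a half-disc, which gives

$$\beta(t)=\frac4\pi\arctan\sqrt{\frac{\sqrt6\,t}{2(1-t)}},\qquad0<t<\sqrt6-2 .$$

| Weight $t$ on source 2 | $0.5$ | $0.25$ | $0.1$ | $0.01$ |
|---|---|---|---|---|
| Minimax risk exponent $\beta(t)$ | $1$ | $0.72$ | $0.45$ | $0.14$ |

These exponents are optimal among all estimators. They decrease to zero toward the end of the Pareto set that belongs to the small source, but every interior trade-off can be learned at a polynomial rate.

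## 6 Concluding remarks

For Gaussian multiobjective least squares in proportional dimension, inference on the Pareto set does not require every source to identify its own model. The pooled sample size governs consistency, and $\rho(s)=1$ bounds the region of root-$n$ estimation. For two objectives, a harmonic measure gives the rate beyond that boundary.

Several questions remain open. We do not find the exact exponent for $d\ge3$ or treat the critical case $\rho(s)=1$. For general $H$, Theorem 2 shows that no estimator is root-$n$ beyond the boundary, but we do not know whether one that depends on the coordinates can improve on $\beta$. The region $\mathcal Y_n$ is conservative, and we have not studied its computation or non-Gaussian data.
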